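# A Lower Bound within a Factor 9/5 for the Euclidean Bottleneck Steiner Tree Problem in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean bottleneck Steiner tree problem (EBSTP) is to connect $p$ terminals in $\mathbb R^d$, using at most $k$ extra points, so that the longest edge is as short as possible. Braun, Fampa, Maculan and Pinto bound its optimal value from below by half the $k$-th longest edge of a minimum spanning tree. That bound can be an arbitrarily small fraction of the optimum. We give a lower bound that is at least $5/9$ of the optimum on every instance and in every dimension. It is computed in deterministic polynomial time, together with a tree whose longest edge is exactly $9/5$ times the bound. We also prove that, for every $d\ge3$, no factor below $\sqrt{8/3}$ is achievable in polynomial time unless $\mathsf P=\mathsf{NP}$. For $d\ge3$, this narrows the range of the approximation threshold from $[\sqrt2,\,2]$ to $[\sqrt{8/3},\,9/5]$, where $\sqrt{8/3}\approx1.633$. When edges between Steiner points are forbidden, the threshold is exactly $\sqrt{8/3}$.

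## 1 Introduction

In a bottleneck network design problem, the quality of a network is that of its worst link. The Euclidean Steiner version arises in circuit layout and in the placement of wireless relays [Sarrafzadeh and Wong, 1992; Wang and Du, 2002]. Given a set $P\subset\mathbb R^d$ of $p\ge2$ terminals and a budget $k$, we seek a tree that contains $P$, has at most $k$ further nodes, and minimizes the length of its longest edge. We write $L^\star_{\le k}$ for the optimal value.

Braun, Fampa, Maculan and Pinto [2026] give exact mixed-integer conic formulations of this problem in arbitrary dimension. Their continuous relaxations often have value zero, and the root bound then comes entirely from two inequalities,

$$L^\star_{\le k}\ge \tfrac12 e_k\quad(k\ge1),\qquad L^\star_{\le k}\ge\frac{\operatorname{diam}(P)}{p+k-1}.\tag{1}$$

Here $e_1\ge\dots\ge e_{p-1}$ are the edge lengths of a minimum spanning tree of $P$. The first inequality is their clustering theorem, and they single out the remaining root gap as their main open problem. Neither inequality has a worst-case guarantee. For example, take $k=2$ and two groups of terminals at distance one. As the groups shrink and $p$ grows, both bounds tend to zero while the optimum tends to $1/3$.

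Earlier guarantees concern the plane. Wang and Du [2002] obtained the factor $2$ by subdividing a minimum spanning tree, and proved that factors below $\sqrt2$ are NP-hard. Wang and Li [2002] reached $1.866$, and Du, Wang and Xu [2001] reached $\sqrt3+\varepsilon$. Both papers use *3-restricted* trees, whose full components have at most three terminals. Li, Zhu and Ma [2004] obtained $\sqrt2+\varepsilon$ for the planar case without adjacent Steiner points. The planar problem is also fixed-parameter tractable in $k$ [Bandyapadhyay et al., 2024]. The two results of Wang and Du carry over to $\mathbb R^d$, and we know of no better bound on either side for $d\ge3$.

This paper contributes the following results.

- **A lower bound with a guarantee.** Let $U_k$ be the least bottleneck value of a 3-restricted tree with at most $k$ Steiner points. We prove that $\frac59U_k\le L^\star_{\le k}\le U_k$ in every dimension (Theorem 3.1). The value $U_k$ and a tree attaining it are computable in time polynomial in $k$ and the input length, even when $d$ is part of the input.
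- **A limit on all polynomial-time bounds.** For every $d\ge3$, approximating $L^\star_{\le k}$ within a factor below $\sqrt{8/3}$ is NP-hard (Theorem 4.1). This constant is optimal for the variant without adjacent Steiner points (Corollary 4.2).
- **A multilevel clustering inequality.** The clustering theorem in (1) is the first level of an inequality that uses all the lengths $e_i$ (Proposition 2.1).

We do not determine the threshold for the general problem, and for $d=2$ our factor does not improve on that of Du, Wang and Xu.

The algorithmic framework is not new. The use of 3-restricted trees in approximation goes back to Zelikovsky [1993], and their optimization by matroid parity to Prömel and Steger [2000]. The planar papers above apply these ideas to the bottleneck objective. Pruning a tree from its deepest branch points is also a standard device for Steiner ratios [Graham and Hwang, 1976]. What is new is the geometric analysis of Section 3, which uses neither planarity nor a degree bound.

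Section 2 fixes definitions and shows how to compute $U_k$. Section 3 proves the lower bound, Section 4 treats hardness, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\operatorname{dist}(x,Q)$ for the distance from $x$ to a set $Q$. Terminals have rational coordinates in all statements about computation.

## 2 Problem definition and basic properties

A *tree* has its nodes placed at points of $\mathbb R^d$. Its nonterminal nodes are *Steiner points*, and its *bottleneck value* is the length of its longest edge. We allow a Steiner point to coincide with another node. This does not change $L^\star_{\le k}$, since coincident nodes can be merged and the resulting cycles broken.

A *link* is a path between two terminals whose interior nodes are Steiner points. A *tripod* consists of three paths, called *arms*, from a Steiner point to three terminals, with all other nodes being Steiner points. That common Steiner point is its *center*. A tree is *3-restricted* if it is a union of links and tripods that meet only at terminals.

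We first record what the clustering argument of Braun et al. gives when it is applied at all scales.

**Proposition 2.1.** *Put $e_0:=e_1$ and $L:=L^\star_{\le k}$. Then*
$$\sum_{i=0}^{p-1}\Bigl(\Bigl\lceil \frac{e_i}{2L}\Bigr\rceil-1\Bigr)\le k .$$

*Proof.* For an integer $t\ge1$, delete from a minimum spanning tree all edges longer than $2tL$. This leaves $N_t=1+|\{i\ge1:e_i>2tL\}|$ clusters, at mutual distances greater than $2tL$.

Suppose $N_t\ge2$, and follow an optimal tree from a cluster $C$ to another cluster. The first node $x$ with $\operatorname{dist}(x,C)>(t-1)L$ satisfies $\operatorname{dist}(x,C)\le tL$. Hence $C$ is the unique cluster nearest to $x$, and $\operatorname{dist}(x,P)\in((t-1)L,tL]$. Different pairs $(t,C)$ therefore give different Steiner points. Thus $k\ge\sum_{t:N_t\ge2}N_t$, and this sum equals the one in the statement. ∎

If $e_k>2L$, the terms $i=0,\dots,k$ already sum to at least $k+1$, so the proposition implies the clustering theorem. Omitting the term $i=0$ gives the factor $2$ of Wang and Du in every dimension.

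To go below $2$ we use the following theorem of Iwata and Kobayashi [2017]. Let a matrix of full row rank over a fixed finite field have its columns partitioned into weighted pairs. Then a minimum-weight column basis consisting of whole pairs can be found, or shown not to exist, in deterministic polynomial time.

**Proposition 2.2.** *The value $U_k$ and a tree attaining it can be computed in deterministic time polynomial in $k$ and the input length.*

*Proof.* The best link with $j$ edges between $a_1$ and $a_2$ has bottleneck value $\|a_1-a_2\|/j$ and uses $j-1$ Steiner points. The best tripod with arms of $j_1,j_2,j_3$ edges has bottleneck value $\min_x\max_i\|x-a_i\|/j_i$ and uses $j_1+j_2+j_3-2$ Steiner points. Thus $U_k$ is one of $O(p^3(k+1)^3)$ candidate values.

The minimum over $x$ is attained in the affine hull of the three terminals. It is therefore a problem with three rational quadratic functions of two variables. Its value and a minimizer are algebraic of bounded degree, and they can be computed and compared in polynomial time [Basu et al., 2006].

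Fix a candidate value $\Lambda$. Give each pair and each triple of terminals a weight, namely the least number of Steiner points in a link or tripod on it with edges of length at most $\Lambda$. Discard it if that number exceeds $k$. Let $\chi_{ab}\in\mathbb F_2^{p-1}$ be the column of the edge $ab$ in the reduced incidence matrix of the complete graph on $P$.

For each $q\in\{0,\dots,p-1\}$, work in $\mathbb F_2^{p-1}\oplus\mathbb F_2^{q}$, and let $y_1,\dots,y_q$ be a basis of the second summand. Represent a triple $abc$ by the column pair $(\chi_{ab},\chi_{ac})$. Represent a pair $ab$ by the $q$ column pairs $(\chi_{ab},y_i)$. The bases of the whole space that consist of column pairs describe exactly the ways of assembling a tree from $q$ links and some tripods.

The Iwata–Kobayashi algorithm, run for every $q$, therefore decides whether $U_k\le\Lambda$ and produces a tree if so. We return the least feasible candidate. ∎

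## 3 A global lower bound within a factor 9/5

**Theorem 3.1.** *For every dimension, every terminal set and every $k\ge0$,*
$$\tfrac59\,U_k\;\le\;L^\star_{\le k}\;\le\;U_k .$$

The second inequality is immediate. For the first, we may assume $d\ge2$, since a tree in the plane can be projected onto a line. Put $\lambda:=9/5$. For a terminal set $Q$, let $c(Q)$ be the least number of edges in a 3-restricted tree on $Q$ whose edges have length at most $\lambda$. Gluing two trees at a common terminal gives
$$c(Q\cup Q')\le c(Q)+c(Q')\qquad\text{if }|Q\cap Q'|=1.\tag{2}$$

A tree with no more edges has no more nodes. After scaling, it therefore suffices to prove the following statement.

> If a tree $T$ contains $P$ and has $m$ edges, each of length at most $1$, then $c(P)\le m$.

### 3.1 A minimal counterexample

Suppose the statement fails, and choose a counterexample $(T,P)$ with $m$ minimum. Every leaf is a terminal, since a Steiner leaf could be deleted. Every terminal is a leaf, since otherwise we could split $T$ there and apply (2). Root $T$ at a terminal.

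A *branch* $X$ consists of an edge from a node $u$ to one of its children, together with everything below that child. We call $u$ the *top* of $X$. Let $m_X$ be the number of edges of $X$, and let $P_X$ be its set of terminals below $u$. Distinct branches with the same top are *siblings*. The *stem* of $X$ is the path from $u$ down to the first node that is a terminal or has at least two children.

We say that $X$ *reaches* a point $x$ if $c(P_X\cup\{x\})\le m_X$, where $x$ is added as a new terminal.

**Lemma 3.2.** *No branch $X$ reaches a terminal outside $P_X$.*

*Proof.* Deleting $X$, except for its top, leaves a smaller tree that contains $P\setminus P_X$. By minimality, $c(P\setminus P_X)\le m-m_X$. If $X$ reached a terminal outside $P_X$, then (2) would give $c(P)\le m$. ∎

We will show by induction that every branch is of one of two kinds, *basic* or *blocking*. Branches of both kinds reach their own top. For the branch at the root, this contradicts Lemma 3.2.

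### 3.2 Basic branches

A basic branch $X$ with top $u$ has a *type* $\tau\in\{0,1,2\}$ and an integer *index* $n\ge1$ such that
$$c(P_X)\le m_X-n.\tag{3}$$
It also has *marked terminals* $g\pm w$ and an *anchor* $z$. We put $\omega:=\|w\|$. There are two forms.

- A **leg** (type $0$) of index $n$ is any branch that satisfies (3) and has a terminal $g$ with $\|g-u\|\le n$. Here $w=0$ and $z=g$.
- A **fork** of type $\tau\in\{1,2\}$ has a stem of $s$ edges ending at a node $v$, below which there are exactly two branches, both legs of index $\tau$. Its marked terminals are those of the two legs, and its index is $n=s+\tau-1$. Its anchor is $v$ if $\tau=1$, and $g$ if $\tau=2$.

A fork satisfies (3), because its marked terminals can be joined by a link with $\tau+1$ edges. Neither of its legs reaches the marked terminal of the other, so $2\omega>\lambda\tau$. The parallelogram law then gives
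$$0.9\tau<\omega\le\tau,\qquad \|g-v\|\le\sqrt{\tau^2-\omega^2}<0.436\,\tau.\tag{4}$$
If a branch is basic in several ways, we fix one of them.

We say that a basic branch $X$ *attaches $x$ with $j$ edges* if $c(P_X\cup\{x\})\le m_X-n+j$. For $j=n$ this says that $X$ reaches $x$. Define
$$\phi_0(r)=r,\qquad \phi_1(r)=\sqrt{r^2+0.872r+1},\qquad \phi_2(r)=\sqrt{r^2-0.256r+3.256}.$$
The excess $\phi_\tau(r)-r$ is nonincreasing in $r$ and has the following upper bounds.

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\phi_1(r)-r$ | 0.7 | 0.6 | 0.56 | 0.53 | 0.51 |
| $\phi_2(r)-r$ | – | 0.6 | 0.39 | 0.27 | 0.2 |

Finally, put $\varepsilon_0(j)=0$ and $\varepsilon_1(j)=0.8$ for $j\ge1$. Put $\varepsilon_2(2)=1.05$, $\varepsilon_2(3)=1.14$, and $\varepsilon_2(j)=1.18$ for $j\ge4$.

**Lemma 3.3.** *Let $X$ be basic, with top $u$, type $\tau$ and index $n$.*

*(a) We have $\|z-u\|\le n$. If $\|x-u\|\le r$, then the root mean square distance from $x$ to the marked terminals is at most $\phi_\tau(n+r)$.*

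*(b) Let $j\ge\max\{1,\tau\}$. Then $X$ attaches with $j$ edges every point within distance $\lambda j+\varepsilon_\tau(j)$ of $z$ or of $g$.*

*Proof.* For a leg, (a) is the triangle inequality, and for (b) we add a link from $g$.

Let $X$ be a fork. The bound on $\|z-u\|$ follows from (4). Put $r'=s+r$, so that $\|x-v\|\le r'$. By (4), the mean squared distance from $x$ to the marked terminals is
$$\|x-g\|^2+\omega^2\le r'^2+0.872\,\tau r'+\tau^2=\phi_\tau(n+r)^2 .$$

For (b), take optimal trees on the terminals of the two legs. Together they have at most $m_X-s-2\tau=m_X-n-(\tau+1)$ edges. It remains to find a tripod on $g+w$, $g-w$ and $x$ whose arms have $1$, $\tau$ and $j$ edges.

If $\tau=1$, every point within $0.8$ of $v$ or of $g$ lies within $\lambda$ of both marked terminals. One such point lies within $\lambda j$ of $x$ and serves as the center.

If $\tau=2$, write $x-g=\xi\nu+\eta\nu'$. Here $\xi,\eta\ge0$, the vector $\nu$ is one of $\pm w/\omega$, and $\nu'$ is a unit vector orthogonal to $\nu$. Take the center $\zeta=g+1.3(\nu+\nu')$. Its squared distances to the marked terminals are at most $0.7^2+1.3^2<\lambda^2$ and $3.3^2+1.3^2<(2\lambda)^2$. Since $\xi+\eta\ge\|x-g\|$,
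$$\|x-\zeta\|^2\le(\|x-g\|-1.3)^2+1.69 .$$
This is at most $\lambda^2j^2$ whenever $\|x-g\|\le1.3+\sqrt{\lambda^2j^2-1.69}$, and that radius is at least $\lambda j+\varepsilon_2(j)$. ∎

### 3.3 Basic siblings

Let $X_1,X_2$ be basic siblings. We mark their data with subscripts and write $P_i:=P_{X_i}$. Put
$$h_i:=\phi_{\tau_i}(n_i),\qquad f_i:=h_i-n_i,\qquad D^2:=\|g_1-g_2\|^2+\omega_1^2+\omega_2^2 .$$
Thus $D$ is the root mean square distance between a marked terminal of $X_1$ and one of $X_2$. Lemma 3.3(a) and Minkowski's inequality give $D\le h_1+h_2$. Moreover, $\operatorname{dist}(g_2,P_1)\le D$ and $\operatorname{dist}(g_1,P_2)\le D$.

Two forks of type 1 need a sharper estimate than Lemma 3.3 provides.

**Lemma 3.4.** *Let $X_1,X_2$ be sibling forks of type 1. One of them attaches a terminal of the other with $j$ edges in each of the following cases:*

*(a) $j=n_1=n_2\le3$;*

*(b) $j\ge4$ and $D\le\lambda j+1.49$.*

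*Proof.* Write $g_2-g_1=\Delta\nu$, with $\Delta\ge0$ and $\|\nu\|=1$. Put $\xi_i=|\langle w_i,\nu\rangle|$, and label the forks so that $\xi_1\le\xi_2$. Let
$$\theta=\sqrt{\lambda^2-\omega_1^2},\qquad\theta'=\sqrt{\lambda^2j^2-\omega_2^2}.$$
Both numbers exceed $1.49$.

We claim that $\Delta\le\theta+\theta'$ suffices. Put $t=\max\{0,\Delta-\xi_2-\theta'\}$. Then $t+\xi_1\le\theta$ and $|\Delta-\xi_2-t|\le\theta'$. The first inequality places $g_1+t\nu$ within $\lambda$ of both $g_1\pm w_1$. The second places it within $\lambda j$ of a marked terminal $x$ of $X_2$ with $\langle x-g_2,\nu\rangle=-\xi_2$. So it is the center of a tripod with arms $1,1,j$, as required.

In case (a), inequality (4) gives $\Delta\le2j+\sqrt{1-\omega_1^2}+\sqrt{1-\omega_2^2}$. For $R>1$, the function $\omega\mapsto\sqrt{R^2-\omega^2}-\sqrt{1-\omega^2}$ is increasing. It is therefore enough to check the case $\omega_1=\omega_2=0.9$, that is,
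$$2j\le\sqrt{2.43}+\sqrt{3.24j^2-0.81}-2\sqrt{0.19}.$$
For $j=1,2,3$ the right side exceeds $2.24$, $4.17$ and $6.01$, respectively.

In case (b), we have $\lambda j-\theta'\le1/7.2$. Hence
$$(1.49+\theta')^2=(\lambda j+1.49)^2-\omega_2^2-2.98(\lambda j-\theta')\ge D^2-\omega_2^2-\omega_1^2=\Delta^2.\qquad∎$$

From now on we label basic siblings so that $n_1\le n_2$, and so that $\tau_1\le\tau_2$ if $n_1=n_2$.

**Lemma 3.5.** *Basic siblings satisfy one of the following alternatives.*

*(i) Both are legs, and $n_1=n_2\le3$.*

*(ii) $X_1$ is a fork of type 1 and index 2, and $X_2$ is a leg of index 3.*

*(iii) $n_2\ge4$ and $n_1>0.8n_2-0.6$. If $X_2$ is a fork, then $n_1=n_2$ or $n_1\ge6$.*

*In all cases,*
$$D>\lambda n_2\qquad\text{and}\qquad D>0.9(h_1+h_2).\tag{5}$$
*Furthermore, no three basic branches are siblings.*

*Proof.* By Lemmas 3.2 and 3.3, the anchor $z_2$ and the point $g_2$ are both farther than $\lambda n_2+\varepsilon_{\tau_2}(n_2)$ from $P_1$. Hence
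$$\phi_{\tau_1}(n_1+n_2)>\lambda n_2+\varepsilon_{\tau_2}(n_2),\qquad D>\lambda n_2+\varepsilon_{\tau_2}(n_2).\tag{6}$$

The first inequality gives $n_1>0.8n_2-0.6$. If $X_2$ is a fork, it gives $n_1>0.8n_2+0.2$, so $n_1<n_2$ forces $n_2\ge7$ and $n_1\ge6$. This proves (iii) when $n_2\ge4$.

Let $n_2\le3$. If $n_1<n_2$, then $X_2$ is a leg and $(n_1,n_2)=(2,3)$. Now (6) requires $\phi_{\tau_1}(5)>5.4$, so $\tau_1=1$, which is (ii). If $n_1=n_2=n$ and $X_2$ is a fork, there are three possibilities, and each is impossible.

- If $X_1$ is a leg, then (6) requires $2n>1.8n+0.8$.
- If $X_1$ is a fork and $\tau_2=2$, then (6) requires $4.53>4.65$ for $n=2$, or $6.51>6.54$ for $n=3$.
- If $\tau_1=\tau_2=1$, then Lemma 3.4(a) contradicts Lemma 3.2.

This leaves (i).

The first part of (5) is contained in (6). For the second part, suppose first that $n_1<n_2$. Then $\lambda n_2\ge0.9(n_1+n_2)+0.9$, while $f_1\le1$ and $0.9f_2\le\varepsilon_{\tau_2}(n_2)$, so (6) suffices.

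Suppose next that $n_1=n_2=n$. We need $D-\lambda n>0.9(f_1+f_2)$. For two legs this is (6). Otherwise $n\ge4$, and each fork has $f_i\le0.53$. Then (6) suffices unless both branches are forks of type 1. In that case, Lemmas 3.4(b) and 3.2 give
$$D>\lambda n+1.49,\tag{7}$$
which is more than enough.

Finally, suppose that three basic branches have the same top $u$. Among any three vectors, two have an inner product at least $-\frac12$ times the product of their norms. Apply this to the three vectors $g_i-u$. For the resulting pair of siblings,
$$D^2\le h_1^2+h_2^2+h_1h_2=(h_1+h_2)^2-h_1h_2 .$$
If $n_2\le2$, then $h_1=h_2$. If $n_2\ge3$, then $h_i\le n_2+0.7$ and $h_1+h_2>1.8n_2$, so the ratio of the larger $h_i$ to the smaller is at most $3.7/1.7$. In both cases $h_1h_2\ge0.2(h_1+h_2)^2$. Thus $D^2\le0.8(h_1+h_2)^2$, contrary to (5). ∎

### 3.4 Blocking branches

A branch $X$ with top $u$ is *blocking* if there are an integer $t\ge1$ and a real number $R\ge t$ such that:

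- **(B1)** $X$ reaches every point of $B(u,R)$;
- **(B2)** $\operatorname{dist}(u,P_X)\le R$;
- **(B3)** $\operatorname{dist}(x,P_X)\le\lambda t+0.8$ for all $x\in B(u,t)$.

**Lemma 3.6.** *A blocking branch has no sibling that is basic or blocking.*

*Proof.* Of two blocking siblings, the one with the larger $R$ reaches a terminal of the other. This contradicts Lemma 3.2.

Let $X$ be blocking, and let $Y$ be a basic sibling of index $n$. If $n<t$, or if $Y$ is a leg and $n=t$, then $Y$ has a terminal in $B(u,t)$, and $X$ reaches it. Otherwise, the anchor $z$ of $Y$ lies within $n-t$ of $B(u,t)$. By (B3),
$$\operatorname{dist}(z,P_X)\le\lambda n+0.8-0.8(n-t).$$
By Lemma 3.3(b), $Y$ then reaches a terminal of $X$, both when $Y$ is a fork with $n\ge t$ and when it is a leg with $n\ge t+1$. Each case contradicts Lemma 3.2. ∎

### 3.5 The inductive step

In this subsection, $X$ is a branch with top $u$ whose stem has $s$ edges and ends at a node $v$. Below $v$ there are exactly two branches $X_1,X_2$, both basic. Put
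$$\sigma:=n_1+n_2,\qquad h:=\tfrac12(h_1+h_2),\qquad W:=\tfrac12D,\qquad \kappa:=\sqrt{h^2-W^2}.$$
By (5), we have $0.9h<W\le h$, so $\kappa\le0.436h$.

**Lemma 3.7.** *(a) If $\|x-v\|\le r$, then $\operatorname{dist}(x,P_X)^2\le r^2+2\kappa r+h^2=(r+\kappa)^2+W^2$.*

*(b) If one of $X_1,X_2$ attaches a terminal of the other with $j$ edges, then $c(P_X)\le m_X-(s+\sigma-j)$.*

*(c) Let $j_1,j_2$ be integers with $h_i/\lambda\le j_i\le n_i$. Then $X$ reaches every point of $B(u,0.8s+b)$, where*
$$b:=\lambda(\sigma-j_1-j_2)+\min_i(\lambda j_i-h_i).$$

*Proof.* (a) Choose a random terminal $a$ as follows. With probability $h_2/(2h)$ it is a uniform marked terminal of $X_1$, and otherwise it is a uniform marked terminal of $X_2$. Then $\mathbb E\|a-v\|^2\le h_1h_2\le h^2$.

The variance of $a$ is half the mean squared distance between two independent copies, so it is at least $h_1h_2D^2/(4h^2)$. Hence $\|\mathbb Ea-v\|^2\le h_1h_2(1-W^2/h^2)\le\kappa^2$. Expanding $\mathbb E\|x-a\|^2$ around $v$ gives the bound.

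(b) This follows from (2), (3) and $m_X=m_{X_1}+m_{X_2}+s$.

(c) Choose $a_i\in P_i$ with $\|a_i-v\|\le h_i$. By (3), we can afford a tripod on $a_1,a_2,x$ with arms of $j_1$, $j_2$ and $s+\sigma-j_1-j_2$ edges. Its center may be any point within $\min_i(\lambda j_i-h_i)$ of $v$. So $X$ reaches all of $B(v,\lambda s+b)$, and this ball contains $B(u,0.8s+b)$. ∎

**Lemma 3.8.** *If $n_2\le3$, then $X$ is basic or blocking.*

*Proof.* If $n_2\le2$, then $X$ is a fork by Lemma 3.5. Let $n_2=3$. If both children are legs, one attaches the marked terminal of the other with 4 edges. In alternative (ii), the marked terminal of the leg lies within distance 5 of the anchor of the fork, so the fork attaches it with 3 edges. In both cases $c(P_X)\le m_X-(s+2)$.

Since $h\le3$ and $W>2.7$, we have $\kappa<1.31$. Lemma 3.7(a) gives
$$\operatorname{dist}(x,P_X)^2\le r^2+2.62r+9\qquad\text{for }\|x-v\|\le r.$$
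For $s\ge4$, taking $r=s$ shows that $\operatorname{dist}(u,P_X)\le s+2$, so $X$ is a leg of index $s+2$. For $s=1,2,3$, take $t=s+2$ and $r=s+t$. The right side is then $35.48$, $60.72$ and $93.96$. These values are below $6.2^2$, $8^2$ and $9.8^2$, so (B3) holds.

Suppose both children are legs and $s\le3$. Lemma 3.7(c) with $j_1=j_2=2$ gives (B1) with $R=0.8s+4.2$. Since $R\ge s+3$, we also have $R\ge t$ and (B2). Thus $X$ is blocking.

In alternative (ii), give weight $\frac14$ to each marked terminal of the fork and weight $\frac12$ to that of the leg. The second moment about $v$ is at most $(6.744+9)/2=7.872$. By Lemma 3.2, the three mutual distances exceed $1.8$, $5.4$ and $5.4$. So the variance exceeds $1.8^2/16+5.4^2/4=7.4925$, and the mean lies within $0.62$ of $v$. Therefore
$$\operatorname{dist}(u,P_X)^2\le s^2+1.24s+7.872 .$$
For $s\ge2$ this is at most $(s+2)^2$, so $X$ is a leg. For $s=1$ it is less than $3.2^2$. Lemma 3.7(c) with $j_1=j_2=2$ then gives (B1) with $R=3.2\ge t$, so $X$ is blocking. ∎

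**Lemma 3.9.** *If $n_2\ge4$, then $X$ is a leg or is blocking.*

*Proof.* By (5), $h\ge W>3.6$. The proof has four steps.

*Step 1: joining the two children.* We find an integer $n_0$ such that $c(P_X)\le m_X-(s+n_0)$ and
$$n_0\ge\kappa+0.62W-1.2,\qquad n_0\ge\tfrac89W-1.2.\tag{8}$$

Choose $\varepsilon$ from the table below. The last column uses Lemma 3.5(iii), by which $n_1\ge3$, and two forks both have index at least 4.

| Children | $\varepsilon$ | Upper bound on $f_1+f_2$ |
|---|---|---|
| two legs | 0 | 0 |
| a leg and a fork | 0.8 | 0.56 |
| two forks, at least one of type 2 | 1.18 | 0.8 |
| two forks of type 1 | 1.49 | 1.02, if $n_1\ge5$ |

Let $j=\lceil(D-\varepsilon)/\lambda\rceil$, which is at least 4 because $D>7.2$. By Lemma 3.3(b) or Lemma 3.4(b), one child attaches a terminal of the other with $j$ edges. Put $n_0=\sigma-j$. Lemma 3.7(b) gives the required bound on $c(P_X)$.

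Each row of the table has $f_1+f_2-\varepsilon/\lambda\le0.2$. Hence
$$n_0>2h-W/0.9-1.2 .$$
The inequalities $2h\ge\kappa+\sqrt3\,W$ and $h\ge W$ now give (8).

The table omits two forks of type 1 with $n_1=4$, in which case $n_2=4$. Here $h^2=20.488$ and $W<4.53$, while (7) gives $W>4.345$. Thus $j\le5$, $n_0\ge3$ and $\kappa<1.27$. Both right sides in (8) are then below $2.9$, so (8) holds again.

*Step 2: either $X$ is a leg, or $W$ is large.* Put $n=s+n_0$ and $\rho=s+\kappa$. By (8), we have $n_0>2$, and so
$$n\ge4,\qquad \rho\le n+1.2-0.62W,\qquad W\le\tfrac98(n+0.2)\le1.2n.\tag{9}$$
By Lemma 3.7(a), $\operatorname{dist}(u,P_X)^2\le\rho^2+W^2$. If this bound is at most $n^2$, then $X$ is a leg of index $n$. We may therefore assume
$$\rho^2+W^2>n^2.\tag{10}$$

We claim that $W\ge0.6n$. This is clear for $n\le6$. For $n\ge7$, consider the convex function
$$q_0(y)=(n+1.2-0.62y)^2+y^2-n^2 .$$
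It satisfies
$$q_0(3.6)<14.03-2.064n<0,\qquad q_0(0.6n)=(0.628n+1.2)^2-(0.8n)^2<0 .$$
Since $q_0(W)>0$ by (9) and (10), the number $W$ lies outside $[3.6,\,0.6n]$. This proves the claim.

*Step 3: condition (B3) holds with $t=n$.* For $x\in B(u,n)$, Lemma 3.7(a) gives $\operatorname{dist}(x,P_X)^2\le(\rho+n)^2+W^2$. By (9), it suffices to show that $q_1(W)\le0$, where
$$q_1(y)=(2n+1.2-0.62y)^2+y^2-(1.8n+0.8)^2 .$$
Direct expansion gives
$$\begin{aligned}
q_1(3.6)&<0.76n^2-7.008n+13.39<0&&(4\le n\le6),\\
q_1(0.6n)&<-0.22n^2+1.03n+0.8<0&&(n\ge7),\\
q_1(1.2n)&<-0.22n^2+0.14n+0.8<0&&(n\ge4).
\end{aligned}$$
The function $q_1$ is convex, and $\max\{3.6,\,0.6n\}\le W\le1.2n$. Hence $q_1(W)<0$.

*Step 4: conditions (B1) and (B2) hold with $R=0.8s+h-0.25$.* For (B1), we show that Lemma 3.7(c) applies with $b\ge h-0.25$.

Suppose $\sigma\ge11$. Then $n_1\ge5$ by Lemma 3.5(iii), so $h\le\sigma/2+0.51$. The choice $j_i=\lceil h_i/\lambda\rceil$ gives
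$$b=\lambda\sigma-2h-\max_i(\lambda j_i-h_i)>\lambda\sigma-2h-\lambda\ge h+0.3\sigma-3.33>h-0.25 .$$
For $\sigma\le10$, Lemma 3.5(iii) leaves four pairs of indices, and $X_2$ is a leg when the indices differ.

| $(n_1,n_2)$ | Upper bounds on $(h_1,h_2)$ | $(j_1,j_2)$ | Lower bound on $b$ | Upper bound on $h-0.25$ |
|---|---|---|---|---|
| $(3,4)$ | $(3.56,\ 4)$ | $(2,3)$ | 3.64 | 3.53 |
| $(4,4)$ | $(4.53,\ 4.53)$ | $(3,3)$ | 4.47 | 4.28 |
| $(4,5)$ | $(4.53,\ 5)$ | $(3,3)$ | 5.8 | 4.52 |
| $(5,5)$ | $(5.51,\ 5.51)$ | $(4,4)$ | 5.29 | 5.26 |

This proves (B1).

For (B2), Step 2 and (8) give
$$1\le s=n-n_0\le\tfrac53W-\tfrac89W+1.2\le1.2h .$$
Since $\kappa\le0.436h$,
$$\rho^2+W^2-R^2\le s^2+0.872hs+h^2-(0.8s+h-0.25)^2 .$$
The right side is convex in $s$. At $s=1$ it equals $0.6975-0.228h$, which is negative. At $s=1.2h$ it is at most $3.49h^2-(1.89h)^2$, which is also negative. Hence $\operatorname{dist}(u,P_X)^2\le\rho^2+W^2\le R^2$, which is (B2).

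Finally, (10) gives $R>n=t$. So $X$ is blocking. ∎

*Proof of Theorem 3.1.* We show by induction on $m_X$ that every branch $X$ is basic or blocking. If the stem of $X$ ends at a terminal, then $X$ is a leg of index $m_X$.

Otherwise, at least two branches hang from the end of the stem, and each is basic or blocking by induction. By Lemma 3.6 they are all basic, and by Lemma 3.5 there are exactly two. Lemmas 3.8 and 3.9 complete the induction.

A basic branch reaches its top by Lemma 3.3, and a blocking branch does so by (B1). Hence the branch at the root reaches the root terminal, contrary to Lemma 3.2. No counterexample exists, and $U_k\le\frac95L^\star_{\le k}$. ∎

**Remark 3.10.** The constant $9/5$ in Theorem 3.1 cannot be replaced by one below $\sqrt3$. In $\mathbb R^5$, take two points at distance one. Around each, place an equilateral triangle of circumradius one, so that the planes of the two triangles and the segment between their centers are mutually orthogonal.

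The six vertices are at mutual distance $\sqrt3$, and $L^\star_{\le2}\le1$. In a 3-restricted tree with all edges shorter than $\sqrt3$, every link and tripod contains a Steiner point. Two links or tripods connect at most five terminals, so $U_2\ge\sqrt3$.

## 4 Limits on polynomial-time bounds

The next reduction uses chains of terminals as wires, as Wang and Du [2002] do in the plane. In three dimensions, four wires can end at the vertices of a regular tetrahedron, which produces a larger gap.

**Theorem 4.1.** *For every fixed $d\ge3$, it is NP-hard to distinguish instances with $L^\star_{\le k}\le\sqrt3$ from instances with $L^\star_{\le k}\ge\sqrt8$. This holds even with integer coordinates and with $k$ written in unary.*

*Proof.* We reduce from three-dimensional matching, which is NP-complete [Garey and Johnson, 1979]. The input consists of disjoint sets $A_1,A_2,A_3$ of size $k$ and $M$ triples from $A_1\times A_2\times A_3$. The question is whether some $k$ triples cover all elements. Add one new element, forming a set $A_4$, to every triple. This gives quadruples $Q_1,\dots,Q_M$. Number the elements $1,\dots,3k+1$.

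Assign to $A_1,\dots,A_4$ the sign vectors
$$(1,1,1),\qquad(1,-1,-1),\qquad(-1,1,-1),\qquad(-1,-1,1).$$
For an element $\alpha$ with sign vector $(s_1,s_2,s_3)$, define a set $K_\alpha\subset\mathbb Z^3$ of terminals as follows.

- Its *bus* consists of the integer points $(x,\,20s_2,\,20\alpha s_3)$ with $0\le x\le20(M+1)$.
- For every $j$ with $\alpha\in Q_j$, it has a *wire at site $j$*. This consists of the integer points on the path
$$(20j+s_1,\,s_2,\,s_3)\;\to\;(20j+s_1,\,s_2,\,20\alpha s_3)\;\to\;(20j+s_1,\,20s_2,\,20\alpha s_3).$$

Each $K_\alpha$ is connected by edges of length one. Let $P$ be the union of these sets, and let the budget be $k$. The construction has polynomial size.

We need three facts about distances.

1. The bus of $\alpha$ is at distance at least 19 from $K_{\alpha'}$ for $\alpha'\ne\alpha$. Indeed, each point of $K_{\alpha'}$ has second coordinate $\pm1$ or third coordinate $\pm20\alpha'$.
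2. Wires at different sites are at distance at least 18.
3. Two wires at site $j$ are at distance at least $\sqrt8$. Their sign vectors differ in two places, and every point $(x,y,z)$ of a wire satisfies $s_1(x-20j)\ge1$, $s_2y\ge1$ and $s_3z\ge1$.

In particular, different sets $K_\alpha$ are at distance at least $\sqrt8$. Facts 1 and 2 also give the following.

> $(\ast)$ If a set of terminals of diameter less than 18 meets at least two of the sets $K_\alpha$, then all the elements $\alpha$ whose sets it meets belong to one quadruple.

Suppose a perfect matching exists. Place a Steiner point at $(20j,0,0)$ for each chosen quadruple $Q_j$, and join it to the ends of the four wires at site $j$. The result is a tree with bottleneck value $\sqrt3$ and no adjacent Steiner points.

Conversely, suppose a feasible tree has all edges shorter than $\sqrt8$. No edge joins terminals of different sets $K_\alpha$. Consider a connected component of the subgraph induced by the Steiner points. Let it have $t$ nodes and be adjacent to $q$ of the sets $K_\alpha$.

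If $t=1$, then $q\le4$ by $(\ast)$. If $t\ge2$, partition the component into stars with at least two nodes each, which is possible for every tree with at least two nodes. The terminals adjacent to one star have diameter less than $4\sqrt8<18$. By $(\ast)$ they meet at most four sets, so $q\le2t$. In both cases $q-1\le3t$, with equality only if $t=1$ and $q=4$.

To connect all $3k+1$ sets we need $\sum(q-1)\ge3k$, where the sum runs over the components. Since $\sum t\le k$, equality holds throughout. So there are exactly $k$ Steiner points, each adjacent to the four sets of a quadruple. These quadruples cover all elements and give a perfect matching.

The converse used only the triangle inequality, so it remains valid when $\mathbb R^3$ is embedded in $\mathbb R^d$. ∎

**Corollary 4.2.** *Let $d\ge3$, and forbid edges between Steiner points. This variant has a polynomial-time approximation with factor $\sqrt{8/3}$, and none with a smaller factor unless $\mathsf P=\mathsf{NP}$.*

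*Proof.* Hardness follows from the proof of Theorem 4.1, because the tree built from a matching has no adjacent Steiner points.

For the algorithm, scale an optimal tree of the variant to bottleneck value one. Among any four neighbors of a Steiner point, the six squared distances sum to at most 16. So two of these terminals are within distance $\sqrt{8/3}$. Join them directly and detach one of them from the Steiner point. Repeat until every Steiner point has degree at most three, and delete any Steiner leaves.

The result is a 3-restricted tree with bottleneck value at most $\sqrt{8/3}$, in which every link and tripod has at most one Steiner point. The algorithm of Proposition 2.2, restricted to such links and tripods, finds a tree that is at least as good. ∎

## 5 Conclusion

The findings can be stated in terms of the exact formulations of Braun et al. [2026], in which a variable $L$ represents the bottleneck value.

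1. The inequality $L\ge\frac59U_k$ is valid in every dimension, and its right side is computable in polynomial time. It can be imposed together with (1) and the bound from Proposition 2.1.
2. With a tree attaining $U_k$ as the incumbent, the relative gap at the root is at most $4/9\approx0.444$ on every instance.
3. For $d\ge3$, no pair of polynomial-time upper and lower bounds guarantees a relative gap below $1-\sqrt{3/8}\approx0.388$, unless $\mathsf P=\mathsf{NP}$.

These are worst-case statements, and we have not measured the effect of the new bound on solution times.

Two questions remain open. The first is the best constant in Theorem 3.1 over all dimensions, which lies between $\sqrt3$ and $9/5$. The second is whether the factor $\sqrt{8/3}$ can be attained for the general problem. By Remark 3.10, in dimension five and higher this would require more than 3-restricted trees.
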